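# The Communication Cost of Detecting Feedback Attacks in Stable Stochastic Interconnected Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anguluri, Katewa, and Pasqualetti showed that a decentralized detector, which collects one bit from each subsystem, can outperform a centralized chi-squared detector against deterministic attacks. We determine how well any decentralized detector can do when the attacker may read all past measurements and actuate any state. The plant is stable, linear, Gaussian, and in steady state. Its $N$ subsystems know the whole model, share random bits that the attacker does not see, and exchange $b\ge N$ bits interactively. We prove that the minimax energy of an undetected output deviation over $T$ steps has order
$$\sqrt T+T\min\{\gamma,\sqrt{\gamma/b}\},$$
where $\gamma$ measures the Granger causality among the subsystems. The constants depend only on the dimensions, two conditioning parameters, and the error probabilities. The order is $\sqrt T$ if the detector is centralized or the attacks are deterministic. Thus, when $\gamma>0$, matching the centralized order against feedback attacks takes a number of bits linear in $T$. We also give a three-state system in which feedback reverses the ranking of the two detectors of Anguluri et al.

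## I. Introduction

The operators of an interconnected system may be unwilling or unable to pool their measurements. A common alternative is for each operator to test its own data and report an alarm. Anguluri, Katewa, and Pasqualetti [1] compared this architecture with a centralized chi-squared detector and found that either can have the higher detection probability. They also studied the degradation caused by undetected attacks, assuming that the attack is a deterministic signal. They left open three questions: to characterize optimal detection schemes, to compare analytically the degradation that different schemes allow, and to analyze iterative detection strategies.

We answer these questions, up to constant factors, for stable systems in steady state and attackers that may use feedback and choose their input channels. Feedback matters for the following reason. A subsystem regards as noise everything that it cannot predict from its own record. Part of this noise can be predicted from the records of other subsystems. An attacker can cancel that part and replace it with a signal of its own, without changing any local distribution. Only the dependence among subsystems reveals the attack, and testing dependence takes communication.

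**Related work:** The framework of [1] is extended in [2] to subsystems that share privacy-limited measurements. For a centralized detector and causal actuator attacks, Bai, Pasqualetti, and Gupta [3] characterize the trade-off between stealthiness and average degradation. Our centralized bound is a finite-horizon counterpart of their conclusion that strictly stealthy attacks cause no average degradation. Its rate $\sqrt T$ is classical for deterministic signals [4], and we include it only as a benchmark. Attacks that preserve the law of an innovation sequence appear in [5], and covert attacks that are invisible to one subsystem appear in [6]. Both alter sensor data, whereas our attacks leave the sensors intact. None of these works bounds the number of bits that detectors must exchange.

Testing dependence under communication constraints goes back to Ahlswede and Csiszár [7]. We use an inequality of Hadar, Liu, Polyanskiy, and Shayevitz [8] for interactive protocols, which is related to the Gap-Hamming lower bound [9]. Sharp rates are also known for distributed testing of a Gaussian mean [10], where the machines observe a common signal in independent noise. Our matching detector uses the random-hyperplane sketch of [11]. To our knowledge, the trade-off between communication and undetected degradation under feedback attacks has not been determined before.

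**Main contributions:** First, we construct a feedback attack that preserves the law of every local record and has energy of order $\gamma T$. Second, we turn it into a lower bound for all interactive $b$-bit detectors. Third, we give non-interactive detectors that attain this bound up to constants, uniformly in $T$, $b$, and $\gamma$. Finally, we give an example with one scalar attack input. There, the decentralized detector of [1] beats the centralized one against deterministic attacks, but misses a feedback attack whose energy is linear in $T$.

**Paper organization:** Section II states the problem, and Section III describes the detectors. Section IV contains the main theorem, and Section V constructs the attacks. Section VI gives the example, and Section VII concludes. Proofs are in the Appendix.

**Mathematical notation:** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $C^+$ for the pseudoinverse of $C$. For transfer matrices, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the $H_2$ and $H_\infty$ norms. Spectral densities are normalized so that white noise of unit covariance has density $I$. A capital letter stacks the corresponding signal over $k=1,\dots,T$, grouped by subsystem. Thus $Y$ consists of $Y_1,\dots,Y_N$, and $Y_{-i}$ omits $Y_i$.

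## II. Problem setup and preliminary notions

As in [1], consider $N\ge2$ subsystems
$$
\begin{aligned}
x_i(k+1)&=A_{ii}x_i(k)+\sum_{j\ne i}A_{ij}x_j(k)+B_i^au_i^a(k)+w_i(k),\\
y_i(k)&=C_ix_i(k)+v_i(k).
\end{aligned}\tag{1}
$$
The noises are mutually independent, white, zero-mean, and Gaussian. The aggregate system has state dimension $n$, output dimension $r\ge N$, dynamics $A$, and block diagonal matrices $B^a,C,\Sigma_w,\Sigma_v$. Let $C_{c,i}$ be the $i$-th block row of $C$. We assume throughout:

- **(A1)** $A$ is Schur stable, $\Sigma_v>0$, and $C\neq0$.
- **(A2)** The system is in steady state when the attack begins: it has run since $k=-\infty$, and $u^a(k)=0$ for $k<0$.

Let $y^0$ be the output produced by the same noise without attack. The *deviation* is $d=y-y^0$, and the *degradation* is $J=\|D\|^2$. By (A1), the spectral density $\Phi$ of $y^0$ satisfies
$$\kappa^{-1}I\le\Phi\le\kappa I\tag{2}$$
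for some $\kappa\ge1$. The same bounds then hold for $\Sigma=\mathrm{Cov}[Y^0]$.

An *attack* consists of a matrix $B^a$, which the detectors do not know, and a rule for choosing $u^a(k)$. The rule may use all measurements up to time $k$ and a private random element $\zeta$ independent of the noise. The attack is *deterministic* if $u^a$ is a fixed sequence.

The attacker can compute $d$, and hence recover $y^0$. Its information at time $k$ is therefore $\mathcal F_k=\sigma(\zeta,\,y^0(j):j\le k)$. Call a signal *predictable* if its value at time $k$ is $\mathcal F_{k-1}$-measurable. Every deviation is predictable. Conversely, every predictable $d$ with values in $\mathrm{Im}(C)$ is produced by
$$B^a=I,\qquad u^a(k)=C^+d(k+1)-AC^+d(k),\qquad d(0)=0,\tag{3}$$
because this input shifts the state by $C^+d(k)$.

A *$b$-bit detector* is a protocol in which subsystem $i$ holds $Y_i$. All subsystems know the attack-free model and share a random element $R$, independent of the noise and of $\zeta$. They broadcast at most $b$ bits in total. The earlier bits and $R$ determine who speaks next, and each bit may also depend on the speaker's record. The alarm is a function of the bits and $R$. A *centralized detector* is any measurable binary function of $(Y,R)$.

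Fix $0<\alpha<\delta<1$. A detector is *admissible* if its false alarm probability is at most $\alpha$. Its *undetected degradation* is
$$\sup\big\{\ell:\ \Pr[J\ge\ell\text{ and no alarm}]\ge1-\delta\ \text{ for some attack}\big\}.\tag{4}$$
For deterministic attacks, this maximizes $J$ subject to a detection probability of at most $\delta$, as in [1, Section V]. Let $J_b^*$ and $J_c^*$ be the infima of (4) over admissible $b$-bit and centralized detectors. Define $J_b^{\det}$ and $J_c^{\det}$ in the same way, allowing only deterministic attacks.

To measure the coupling, let $P$ be the stabilizing solution of
$$P=APA^{\mathsf T}+\Sigma_w-KSK^{\mathsf T},\qquad S=CPC^{\mathsf T}+\Sigma_v,\qquad K=APC^{\mathsf T}S^{-1}.$$
Define $P_i,S_i,K_i$ by replacing $(C,\Sigma_v)$ with $(C_{c,i},\Sigma_{v_i})$. These matrices describe the Kalman predictors of the whole state from all outputs and from the $i$-th output alone. Set
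$$\Delta_i=C_{c,i}(P_i-P)C_{c,i}^{\mathsf T},\qquad \gamma_i=\mathrm{Trace}(\Delta_i),\qquad\gamma=\sum_{i=1}^N\gamma_i.$$
Thus $\gamma_i$ is the amount by which the other records reduce the mean square error in predicting $y_i^0$. It vanishes exactly when those records do not Granger-cause $y_i^0$ [12].

Let $\varrho<1$ bound the spectral radii of $A-KC$ and of all $A-K_iC_{c,i}$. Put
$$h=2n\frac{1+\varrho}{1-\varrho},\qquad \eta=\frac{\delta-\alpha}{2}.$$
We write $f\asymp g$ if $f/g$ lies between two positive constants that depend only on $(n,r,\kappa,\varrho,\alpha,\delta)$.

**Remark 1 (Relation to the model of [1]).** The detectors of [1] control false alarms for every initial state, so they do so under (A2). Their decentralized detector is an $N$-bit detector, and our lower bounds apply to it. We measure degradation at the outputs because, with $B^a=I$, a state deviation in $\mathrm{Null}(C)$ is invisible to every detector. The energy of the state deviation is always at least $J/\|C\|^2$. It is at most $\|C^+\|^2J$ when $C$ has full column rank. $\square$

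## III. Centralized and decentralized detectors

### A. Processing of measurements

The global and local whitening filters are
$$W(z)=I-C(zI-A+KC)^{-1}K,\qquad L_i(z)=I-C_{c,i}(zI-A+K_iC_{c,i})^{-1}K_i.$$
They are causal and stable, and so are their inverses
$$W^{-1}(z)=I+C(zI-A)^{-1}K,\qquad L_i^{-1}(z)=I+C_{c,i}(zI-A)^{-1}K_i.\tag{5}$$
The innovations $e=Wy^0$ and $\nu_i=L_iy_i^0$ are white and Gaussian, with covariances $S$ and $S_i$. Moreover, $e(k)$ is independent of $\mathcal F_{k-1}$. Write
$$\nu_i(k)=e_i(k)+g_i(k).\tag{6}$$
The signal $g_i$ is the global prediction of $y_i^0$ minus the local one. It is predictable, takes values in $\mathrm{Im}(C_i)$, and has covariance $S_i-S_{ii}=\Delta_i$, where $S_{ii}$ is the $i$-th diagonal block of $S$.

Let $\mathcal W$ and $\mathcal L_i$ be the matrices that apply these filters on $\{1,\dots,T\}$ from zero initial conditions. Let $\mathcal L=\mathrm{blkdiag}(\mathcal L_1,\dots,\mathcal L_N)$.

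**Lemma 3.1 (Properties of the whitening filters).**

1. The matrices $S$, $\mathcal W^{\pm1}$, and $\mathcal L^{\pm1}$ have norm at most $\kappa$, and $\gamma\le r\kappa$.
2. $\|\mathcal L-\mathcal W\|_F^2\le\kappa\gamma T$.
3. $\|\mathrm{Cov}[G_i]\|\le h\kappa^2\gamma_i$.

For $\mathcal K\in\{\mathcal W,\mathcal L\}$, define the excess energy
$$Z_{\mathcal K}=\|\mathcal KY\|^2-\mathbb E\|\mathcal KY^0\|^2.$$
We use $O_P(a)$ for a random variable $X$ such that, for every $\beta>0$, $\Pr[|X|>ca]\le\beta$ for some $c$ depending only on $(\beta,n,r,\kappa,\alpha)$. In particular, $c$ does not depend on $T$ or on the attack.

**Lemma 3.2 (Degradation and excess energy).** *For every attack,*
$$J\le4\kappa^2Z_{\mathcal W}+O_P(\sqrt T),\qquad J\le4\kappa^2Z_{\mathcal L}+O_P(\sqrt T+\gamma T).$$
*For deterministic attacks, the term $\gamma T$ can be omitted.*

### B. Statistical tests

We consider three tests, with constant thresholds $\tau$ and $\tau'$.

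The *centralized test* raises an alarm if $Z_{\mathcal W}>\tau\sqrt T$.

The *one-bit test* uses the fusion rule of [1]. It raises an alarm if some subsystem finds
$$\|\mathcal L_iY_i\|^2-\mathbb E\|\mathcal L_iY_i^0\|^2>\tau\sqrt T.$$

The *sketching test* estimates $Z_{\mathcal W}$ from a few bits. Let $M=\mathcal W^{\mathsf T}\mathcal W$, with blocks $M_{ij}$ indexed by subsystems, and set
$$a_i=(\mathbb E\|Y_i^0\|^2)^{1/2},\qquad a_{ij}=(\mathbb E\|M_{ij}Y_j^0\|^2)^{1/2},\qquad \mu_{ij}=\mathbb E[(Y_i^0)^{\mathsf T}M_{ij}Y_j^0].$$
Given an integer $m\ge1$, the test proceeds as follows.

1. Subsystem $j$ broadcasts one bit. It raises a flag unless
$$|Y_j^{\mathsf T}M_{jj}Y_j-\mu_{jj}|\le\tau\sqrt T,\qquad \big|\|Y_j\|-a_j\big|\le\tau,\qquad \big|\|M_{ij}Y_j\|-a_{ij}\big|\le\tau\ \text{ for all } i<j.$$
2. For each pair $i<j$, the shared randomness supplies $m$ independent standard Gaussian vectors. Subsystem $i$ broadcasts the signs of their inner products with $Y_i$. Subsystem $j$ does the same with $M_{ij}Y_j$. Let $\hat\theta_{ij}$ be $\pi$ times the fraction of signs that disagree.
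3. An alarm is raised if there is a flag, or if
$$\hat Z:=2\sum_{i<j}\big(a_ia_{ij}\cos\hat\theta_{ij}-\mu_{ij}\big)>\tau'\big(\sqrt T+T\sqrt{\gamma/m}\big).$$

This test uses $N+N(N-1)m\le N^2m$ bits and no interaction.

**Theorem 3.3 (Performance of the tests).** *There are thresholds and a constant $c$, depending only on $(n,r,\kappa,\alpha,\delta)$, for which the three tests are admissible and have undetected degradation at most*

1. *$c\sqrt T$ for the centralized test;*
2. *$c(\sqrt T+\gamma T)$ for the one-bit test, and $c\sqrt T$ if attacks are deterministic;*
3. *$c(\sqrt T+T\sqrt{\gamma/m})$ for the sketching test.*

## IV. Comparison of centralized and decentralized detection of feedback attacks

Our main result says that the better of the two decentralized tests is optimal up to a constant factor. No other local statistic, fusion rule, or iterative exchange improves its order.

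**Theorem 4.1 (Optimal undetected degradation).** *Under (A1) and (A2), for all $T\ge1$ and $b\ge N$,*
$$J_b^*\asymp\sqrt T+T\min\Big\{\gamma,\sqrt{\frac\gamma b}\Big\},\tag{7}$$
*whereas*
$$J_c^*\asymp J_c^{\det}\asymp J_b^{\det}\asymp\sqrt T.\tag{8}$$

By (8), neither feedback alone nor decentralization alone changes the order of the degradation. For a fixed system with $\gamma>0$ and a fixed $b$, the two together raise it from $\sqrt T$ to $T$.

**Corollary 4.2 (Number of bits needed).** *Let $b(\ell)$ be the least $b\ge N$ with $J_b^*\le\ell$. There is a constant $c_0$, depending only on $(n,r,\kappa,\varrho,\alpha,\delta)$, such that for all $\ell\ge c_0\sqrt T$,*
$$b(\ell)=N\ \text{ if }\ \ell\ge c_0\gamma T,\qquad\qquad b(\ell)\asymp\frac{\gamma T^2}{\ell^2}\ \text{ if }\ \ell\le\frac{\gamma T}{c_0}.$$

**Remark 2 (Information theoretic interpretation).** Take $\ell=c_0\sqrt T$, which is the centralized order. One bit per subsystem suffices if $\gamma\le T^{-1/2}$. If $\gamma\ge c_0^2T^{-1/2}$, then order $\gamma T$ bits are necessary and sufficient.

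Given the past of $y_i^0$, the past of the other outputs carries $\frac12\ln(\det S_i/\det S_{ii})$ nats about $y_i^0(k)$. This is the transfer entropy into subsystem $i$, or half of Geweke's measure of feedback [13]. By concavity of $\ln\det$, it lies between $\gamma_i/(2\kappa)$ and $\kappa\gamma_i/2$. In the second regime, the detectors must therefore exchange about as much information as the subsystems transfer through their physical coupling. $\square$

## V. Design of undetected attacks

Call an attack *$i$-invisible* if $(Y^0,D)$ is jointly Gaussian with zero mean, and each of $Y_i$ and $Y_{-i}$ has its attack-free law. We first construct such an attack by replacing $g_i$ in (6) with artificial noise.

**Lemma 5.1 (A locally invisible attack).** *Let $\xi(1),\dots,\xi(T)$ be independent $\mathcal N(0,\Delta_i)$ vectors drawn by the attacker. The deviation*
$$D_i=\mathcal L_i^{-1}(\Xi-G_i),\qquad D_j=0\quad(j\ne i),\tag{9}$$
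*is produced by an $i$-invisible attack. It satisfies*
$$\mathbb E[J]\ge2\gamma_iT/\kappa^2,\qquad\|\mathrm{Cov}[D]\|\le2h\kappa^4\gamma_i.$$

With enough bits, the subsystems can detect this attack, so the attacker must weaken it. Simply scaling the input would change the local distributions. Instead, we combine the scaled input with an independent copy of itself. This preserves the local distributions, and reduces the energy and the change in covariance by the same factor.

**Lemma 5.2 (Weakening an invisible attack).** *Fix any matrix $B^a$. Suppose that an $i$-invisible attack with this matrix has $\mu=\mathbb E[J]>0$ and $\sigma^2=\|\mathrm{Cov}[D]\|$. For $b\ge1$, let*
$$\epsilon=\min\Big\{1,\frac{\eta}{5\sigma\sqrt{\kappa^3b}}\Big\}.$$
*There is an attack with the same matrix such that, for every admissible $b$-bit detector,*
$$\Pr\big[J\ge\eta^2\epsilon\mu/3\ \text{ and no alarm}\big]\ge1-\delta.$$

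**Theorem 5.3 (Lower bounds on undetected degradation).** *For all $T,b\ge1$ and every subsystem $i$,*
$$J_b^*\ge\frac{2\eta^2}{3\kappa^2}\,T\min\Big\{\gamma_i,\ \frac\eta8\sqrt{\frac{\gamma_i}{h\kappa^7b}}\Big\},\qquad\qquad J_c^{\det}\ge\frac{\eta^3}{3\kappa}\sqrt T.\tag{10}$$

**Remark 3 (Resources of the attacker).** The attack behind the first bound depends on the system, $T$, $b$, and $\eta$, but not on the detector. Keeping the protocol secret therefore does not help. By (3) and (9), it acts only on subsystem $i$ and on the subsystems $j$ with $A_{ji}\ne0$. The bound remains valid if all subsystems other than $i$ pool their records at no cost. $\square$

## VI. An example with the detectors of [1]

Let subsystem 1 have scalar states $s_1,s_2$, and let subsystem 2 have scalar state $s_3$, where
$$s_1(k+1)=s_3(k)+w_1(k),\quad s_2(k+1)=s_1(k)+u^a(k)+w_2(k),\quad s_3(k+1)=w_3(k).$$
The measurements are $o_l=s_l+v_l$, and all six noises have unit variance. We require $u^a(0)=u^a(1)=0$, so that the attack is not confused with the initial state. The output and state degradations coincide, and $J=\sum_{k=2}^{T-1}u^a(k)^2$.

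Without attack, the triples $(o_3(k-1),o_1(k),o_2(k+1))$ are independent over $k$. Gaussian conditioning gives
$$o_2^0(k+1)=\tfrac23o_1(k)+g(k)+\varepsilon(k+1),\qquad g(k)=\frac{3o_3(k-1)-o_1(k)}{15}.\tag{11}$$
The three summands are independent, $g$ has variance $1/15$, and the innovation $\varepsilon$ has variance $13/5$.

*(Deterministic attacks)* The centralized test of [1] has $3T-2$ degrees of freedom and non-centrality $5J/13$. The first local test of [1] uses the residuals
$$o_2(k+1)-o_1(k)=u^a(k)+w_2(k)+v_2(k+1)-v_1(k).$$
It has $T-1$ degrees of freedom and non-centrality $J/3$. The second local test is independent of the first and is unaffected by the attack.

Take $\alpha=0.05$, $\delta=1/2$, and local false alarm probabilities $1-\sqrt{0.95}$. Let $\psi$ be the standard normal quantile function. By the central limit theorem, the undetected degradation divided by $\sqrt T$ converges to
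$$\tfrac{13}5\sqrt6\,\psi(0.95)\approx10.5\qquad\text{and}\qquad3\sqrt2\,\Big[\psi(\sqrt{0.95})-\psi\big(\tfrac1{2\sqrt{0.95}}\big)\Big]\approx8.2$$
for the centralized and decentralized detectors, respectively. For large $T$, the decentralized detector is better.

*(Feedback attacks)* Let $u^a(k)=-2g(k)$ for $k\ge2$. This reverses the sign of $g$ in (11), so both local records keep their laws. By the union bound, the decentralized detector raises an alarm with probability below $0.051$, for every $T$. Yet $J/T\to4/15$ almost surely.

In contrast, any attack through this input adds
$$\tfrac5{13}\sum_k\big(2\varepsilon(k+1)u^a(k)+u^a(k)^2\big)$$
to the centralized statistic of [1]. By inequality (13) in the Appendix, this is at least $5J/26-O_P(1)$. The centralized detector therefore keeps the undetected degradation at $O(\sqrt T)$, and the ranking is reversed by a factor of order at least $\sqrt T$.

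The attack $u^a=-2g$ is $1$-invisible, with $\mu=4(T-2)/15$ and $\sigma^2=4/15$ for $T\ge3$. By Lemma 5.2, this single input channel forces degradation of order at least $T/\sqrt b$ on every admissible $b$-bit detector.

## VII. Conclusion

For stable systems in steady state, we determined up to constants the output degradation that a feedback attacker with unrestricted actuation can hide from $b$-bit detectors. One-bit fusion attains the centralized order against deterministic attacks. Against feedback attacks on a fixed system, it does so as $T\to\infty$ exactly when $\gamma=0$.

We have not determined sharp constants or their dependence on the size of the network. For a prescribed matrix $B^a$, Theorem 3.3 and Lemma 5.2 still apply, but we have not characterized the matrices that admit invisible attacks.

## Appendix

The auxiliary Lemmas A.1 and A.2 are stated and proved at the end.

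*Proof of Lemma 3.1:*

**Part 1.** On the unit circle, $W\Phi W^*=S$. The impulse response of $W$ starts with $I$, so the average of $WW^*$ over the circle is at least $I$. By (2), $S\ge\kappa^{-1}I$. Also, $S\le\mathrm{Cov}[y^0(k)]\le\kappa I$. Hence
$$\kappa^{-1}WW^*\le S\le\kappa I,\qquad \kappa WW^*\ge S\ge\kappa^{-1}I,$$
and $\|W^{\pm1}\|_\infty\le\kappa$. The same argument applies to $S_i$ and $L_i$.

The finite-horizon matrix of a causal stable filter has norm at most the $H_\infty$ norm of the filter. Inverse causal filters have inverse matrices. This proves the norm bounds. Finally, $\gamma\le\sum_i\mathrm{Trace}(S_i)\le r\kappa$.

**Part 2.** Let $H_i$ be the $i$-th block row of $H=\mathrm{blkdiag}(L_1,\dots,L_N)-W$. Then $g_i=H_iy^0$, so (2) gives $\|H_i\|_2^2\le\kappa\gamma_i$. Therefore $\|\mathcal L-\mathcal W\|_F^2\le T\|H\|_2^2\le\kappa\gamma T$.

**Part 3.** Each entry of $H_i$ is strictly proper with denominator $\prod_{l=1}^{2n}(z-z_l)$, where the $z_l$ are the eigenvalues of $A-KC$ and $A-K_iC_{c,i}$. The space of such functions has the orthonormal Takenaka–Malmquist basis [14]
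$$\phi_l(z)=\frac{\sqrt{1-|z_l|^2}}{z-z_l}\prod_{j<l}\frac{1-\bar z_jz}{z-z_j},\qquad l=1,\dots,2n.$$
On the unit circle, $|\phi_l|^2\le(1+\varrho)/(1-\varrho)$. The Cauchy–Schwarz inequality then gives $\|H_i(z)\|_F^2\le h\|H_i\|_2^2\le h\kappa\gamma_i$. The spectral density $H_i\Phi H_i^*$ of $g_i$ is thus at most $h\kappa^2\gamma_iI$, and so is $\mathrm{Cov}[G_i]$. $\blacksquare$

*Proof of Lemma 3.2:*

**Step 1 (attack-free residuals).** Define $F=\mathcal KY^0-E$. We claim that $F$ stacks a predictable signal, and that
$$\mathbb E\|F\|^2\le\begin{cases}4n\kappa^3,&\mathcal K=\mathcal W,\\ 8n\kappa^3+2\kappa^2\gamma T,&\mathcal K=\mathcal L.\end{cases}\tag{12}$$

For $\mathcal K=\mathcal W$, the signal is $C(A-KC)^{k-1}\hat x(1)$, where $\hat x(1)$ is the attack-free Kalman prediction from the outputs up to time $0$. It is predictable, and $\mathrm{Cov}[F]$ has rank at most $n$. By Lemma 3.1, $\|\mathrm{Cov}[F]\|\le(\kappa^{3/2}+\kappa^{1/2})^2\le4\kappa^3$.

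For $\mathcal K=\mathcal L$, we add $(\mathcal L-\mathcal W)Y^0$. This term is predictable because $H$ is strictly causal, and its mean square is at most $\kappa^2\gamma T$. This proves the claim. Predictability also gives $\mathbb E\|\mathcal KY^0\|^2=\mathbb E\|E\|^2+\mathbb E\|F\|^2$.

**Step 2 (predictable signals cannot cancel innovations).** Let $Q$ stack any predictable signal. Given $\mathcal F_{k-1}$, the vector $e(k)$ is $\mathcal N(0,S)$ with $S\le\kappa I$. Successive conditioning yields
$$\mathbb E\exp\Big(-\frac{E^{\mathsf T}Q}{2\kappa}-\frac{\|Q\|^2}{8\kappa}\Big)\le1.$$
By Markov's inequality, with probability at least $1-\beta$,
$$2E^{\mathsf T}Q+\|Q\|^2\ge\tfrac12\|Q\|^2-4\kappa\ln(1/\beta).\tag{13}$$

**Step 3 (conclusion).** Take $Q=F+\mathcal KD$, which is predictable. Then
$$Z_{\mathcal K}=\big(\|E\|^2-\mathbb E\|E\|^2\big)+2E^{\mathsf T}Q+\|Q\|^2-\mathbb E\|F\|^2.$$
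The first term is $O_P(\sqrt T)$ by Lemma A.1(i). Moreover,
$$\|Q\|^2\ge\tfrac12\|\mathcal KD\|^2-\|F\|^2\ge J/(2\kappa^2)-\|F\|^2.$$
Using (13) and Markov's inequality for $\|F\|^2$, we obtain
$$Z_{\mathcal K}\ge J/(4\kappa^2)-O_P(\sqrt T+\mathbb E\|F\|^2).$$
Both general bounds now follow from (12).

If $D$ is deterministic, then $(\mathcal LY^0)^{\mathsf T}\mathcal LD=X\|\mathcal LD\|$, where $X$ is zero-mean Gaussian with variance at most $\kappa^3$. Hence
$$Z_{\mathcal L}\ge\big(\|\mathcal LY^0\|^2-\mathbb E\|\mathcal LY^0\|^2\big)+\tfrac12\|\mathcal LD\|^2-2X^2\ge J/(2\kappa^2)-O_P(\sqrt T).\qquad\blacksquare$$

*Proof of Theorem 3.3:*

Without attack, Lemmas 3.1 and A.1 show that each centered quadratic statistic in the tests is $O_P(\sqrt T)$. Each deviation of a norm in step 1 of the sketching test is $O_P(1)$. Since $N\le r$, we can fix a constant $\tau$ such that the probability of exceeding any threshold involving $\tau$ is at most $\alpha/2$. The first two tests are then admissible.

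If the centralized test is silent, then $Z_{\mathcal W}\le\tau\sqrt T$. If the one-bit test is silent, then $Z_{\mathcal L}\le N\tau\sqrt T$. Apply Lemma 3.2 with failure probability $(1-\delta)/2$. For every attack, the probability that the test is silent and $J$ exceeds the claimed bound is less than $1-\delta$. This proves parts 1 and 2.

For part 3, note that $\mathcal L^{\mathsf T}\mathcal L$ is block diagonal. For $i\ne j$, therefore,
$$\|M_{ij}\|_F\le\|\mathcal W^{\mathsf T}\mathcal W-\mathcal L^{\mathsf T}\mathcal L\|_F\le2\kappa\|\mathcal W-\mathcal L\|_F.$$
It follows that
$$a_i^2\le r\kappa T,\qquad a_{ij}^2\le4\kappa^4\gamma T.\tag{14}$$

Let $\theta_{ij}=\mathbb E[\hat\theta_{ij}\mid Y]$. A uniformly random hyperplane separates two nonzero vectors with probability equal to their angle divided by $\pi$. Since $R$ is independent of $Y$ under every attack,
$$Y_i^{\mathsf T}M_{ij}Y_j=\|Y_i\|\,\|M_{ij}Y_j\|\cos\theta_{ij},\qquad\mathbb E(\hat\theta_{ij}-\theta_{ij})^2\le\frac{\pi^2}{4m}.$$
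The identity also holds if either vector is zero. When there is no flag, we obtain
$$|Z_{\mathcal W}-\hat Z|\le N\tau\sqrt T+2\sum_{i<j}\Big[\tau(a_i+a_{ij}+\tau)+a_ia_{ij}|\hat\theta_{ij}-\theta_{ij}|\Big].\tag{15}$$
By (14) and $\gamma\le r\kappa$, the right side is $O_P(\sqrt T+T\sqrt{\gamma/m})$.

Without attack, $Z_{\mathcal W}=O_P(\sqrt T)$. A large enough constant $\tau'$ therefore adds at most $\alpha/2$ to the false alarm probability. Under any attack, silence and (15) imply
$$Z_{\mathcal W}\le O_P(\sqrt T+T\sqrt{\gamma/m}).$$
Lemma 3.2 completes the proof as before. $\blacksquare$

*Proof of Theorem 4.1:*

Each of the four quantities is at least $J_c^{\det}$, and some $i$ has $\gamma_i\ge\gamma/r$. The lower bounds thus follow from Theorem 5.3, whose proof below does not use the present theorem.

Theorem 3.3 gives the upper bounds in (8), as well as $J_b^*\le c(\sqrt T+\gamma T)$. It remains to bound $J_b^*$ by a constant times $\sqrt T+T\sqrt{\gamma/b}$. If $b\ge N^2$, use the sketching test with $m=\lfloor b/N^2\rfloor\ge b/(2N^2)$. If $N\le b<N^2$, the one-bit test suffices, because $\gamma\le N\sqrt{r\kappa}\sqrt{\gamma/b}$. $\blacksquare$

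*Proof of Corollary 4.2:*

Let $c_1$ and $c_2$ be the lower and upper constants in (7), and take $c_0>\max\{2c_2,1/c_1\}$. If $\ell\ge c_0\gamma T$, then (7) gives $J_N^*\le\ell$.

If $\ell\le\gamma T/c_0$, then $c_1\gamma T>\ell$. So $J_b^*\le\ell$ requires $b\ge c_1^2\gamma T^2/\ell^2$. Conversely, any $b\ge\max\{N,4c_2^2\gamma T^2/\ell^2\}$ suffices. Since $\gamma T^2/\ell^2\ge c_0^2/(r\kappa)$, rounding and the term $N$ affect only the constant. $\blacksquare$

*Proof of Lemma 5.1:*

The signal $\xi-g_i$ is predictable and takes values in $\mathrm{Im}(C_i)$. By (5), the filter $L_i^{-1}$ preserves both properties. Hence (3) produces the deviation (9). The pair $(Y^0,D)$ is zero-mean Gaussian, and $Y_{-i}=Y^0_{-i}$.

By (6), the attacked output satisfies
$$(L_iy_i)(k)=\begin{cases}\nu_i(k),&k\le0,\\ e_i(k)+\xi(k),&1\le k\le T.\end{cases}$$
The vectors $e_i(k)+\xi(k)$ are independent of each other and of the outputs up to time $0$. Their covariance is $S_{ii}+\Delta_i=S_i$. Thus $L_iy_i$ and $\nu_i$ have the same law up to time $T$. Applying the causal stable filter $L_i^{-1}$ shows that $Y_i$ and $Y_i^0$ have the same law.

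Since $\Xi$ and $G_i$ are independent, Lemma 3.1 gives
$$\mathbb E\|\Xi-G_i\|^2=2\gamma_iT,\qquad\|\mathrm{Cov}[\Xi-G_i]\|\le\gamma_i+h\kappa^2\gamma_i\le2h\kappa^2\gamma_i.$$
The stated bounds follow from $\|\mathcal L_i^{\pm1}\|\le\kappa$. $\blacksquare$

*Proof of Lemma 5.2:*

The attacker can recover $y^0$, so it can causally compute the input $u^a$ that the given attack would apply. By privately simulating the entire attacked system, it can also draw an independent copy $\bar u^a$, with deviation $\bar D$. It applies $\epsilon u^a+\sqrt{\epsilon(1-\epsilon)}\,\bar u^a$. The resulting deviation is
$$D_\epsilon=\epsilon D+\sqrt{\epsilon(1-\epsilon)}\,\bar D.$$
Let $\Gamma=\mathbb E[Y^0D^{\mathsf T}]$ and $\Omega=\Gamma+\Gamma^{\mathsf T}+\mathrm{Cov}[D]$. The pair $(Y^0,D_\epsilon)$ is zero-mean Gaussian, with
$$\mathrm{Cov}[D_\epsilon]=\epsilon\,\mathrm{Cov}[D],\qquad\mathrm{Cov}[Y^0+D_\epsilon]=\Sigma+\epsilon\Omega.$$

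By invisibility, both diagonal blocks of $\Omega$ in the partition $(Y_i,Y_{-i})$ vanish. A positive semidefinite matrix with two diagonal blocks is at most twice its block diagonal part. Thus $\mathrm{Cov}[Y^0+D]\le2\kappa I$, and $\sigma\le(1+\sqrt2)\sqrt\kappa$. Since $\|\Gamma\|\le\sigma\sqrt\kappa$,
$$\|\Omega\|\le2\sigma\sqrt\kappa+\sigma^2\le5\sigma\sqrt\kappa.$$
The choice of $\epsilon$ now gives $\kappa\|\epsilon\Omega\|\le\eta/\sqrt b<1$.

A $b$-bit detector is a two-party protocol between subsystem $i$ and the remaining subsystems. By Lemma A.2, it raises an alarm with probability at most $\alpha+\eta$. By Lemma A.1(iii),
$$\Pr\big[\|D_\epsilon\|^2<\eta^2\epsilon\mu/3\big]\le\eta.$$
The result follows from the union bound and $\alpha+2\eta=\delta$. $\blacksquare$

*Proof of Theorem 5.3:*

The first bound is trivial if $\gamma_i=0$. Otherwise, substitute the estimates of Lemma 5.1 into Lemma 5.2 and use $5\sqrt2\le8$.

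For the second bound, fix a unit vector $q\in\mathrm{Im}(C)$. Let $d(k)=\sigma\xi(k)q$, where the $\xi(k)$ are private independent standard Gaussians and $\sigma^2=\eta/(\kappa\sqrt T)$. The matrix $\Sigma^{-1/2}\mathrm{Cov}[D]\Sigma^{-1/2}$ has $T$ nonzero eigenvalues $\lambda_l\le\kappa\sigma^2$. The Kullback–Leibler divergence of the law of $Y$ from that of $Y^0$ is
$$\tfrac12\sum_l\big(\lambda_l-\ln(1+\lambda_l)\big)\le\tfrac14\sum_l\lambda_l^2\le\eta^2/4.$$
By Pinsker's inequality, any admissible centralized detector raises an alarm with probability at most $\alpha+\eta$. Since $\mathbb E[J]=\eta\sqrt T/\kappa$, Lemma A.1(iii) yields
$$\Pr\big[J\ge\eta^3\sqrt T/(3\kappa)\text{ and no alarm}\big]\ge1-\delta.$$
This probability is an average over $\Xi$, so the inequality holds for some fixed value of $\Xi$. By (3), that value defines a deterministic attack. $\blacksquare$

**Lemma A.1 (Gaussian quadratic forms).** *Let $X\sim\mathcal N(0,V)$, $\mu=\mathrm{Trace}(V)$, $t>0$, and let $M$ be symmetric. Then*

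*(i) $\mathrm{Var}[X^{\mathsf T}MX]\le2\|V\|^2\|M\|_F^2$;*

*(ii) $\mathbb E(\|X\|-\sqrt\mu)^2\le2\|V\|$;*

*(iii) $\Pr[\|X\|^2<t\mu]\le\sqrt{3t}$.*

*Proof:* We may assume $\mu>0$. The variance in (i) equals $2\|V^{1/2}MV^{1/2}\|_F^2$, which gives the bound. For (ii), use
$$\big|\|X\|-\sqrt\mu\big|\le\big|\|X\|^2-\mu\big|/\sqrt\mu,\qquad \mathrm{Var}[\|X\|^2]=2\,\mathrm{Trace}(V^2)\le2\|V\|\mu.$$
For (iii), apply Markov's inequality to $\exp(-\|X\|^2/(2t\mu))$. The probability is at most
$$\exp(1/2)\det\big(I+V/(t\mu)\big)^{-1/2}\le\exp(1/2)(1+1/t)^{-1/2}\le\sqrt{3t}.\qquad\blacksquare$$

**Lemma A.2 (Testing a change of cross-covariance).** *Two parties hold the two blocks of a zero-mean Gaussian vector. Its covariance is either $\Sigma\ge\kappa^{-1}I$ or $\Sigma+\Omega$, where $\Omega$ is symmetric, has zero diagonal blocks, and satisfies $\kappa\|\Omega\|<1$. For any interactive $b$-bit protocol with shared randomness, the alarm probabilities in the two cases differ by at most $\kappa\|\Omega\|\sqrt b$.*

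*Proof:* We use the following result [8, Theorems 4 and 5; see also Eq. (10)]. Suppose the parties hold vectors $U,V$ whose coordinate pairs are independent, standard Gaussian, and $\rho$-correlated. Let $\mathbb P^\rho_\Pi$ be the law of the transcript $\Pi$ of any interactive protocol. Then
$$\mathrm{KL}(\mathbb P_\Pi^\rho\,\|\,\mathbb P_\Pi^0)\le\rho^2I(\Pi;U,V),\tag{16}$$
where the mutual information is computed under correlation $\rho$. For a $b$-bit transcript, the right side is at most $\rho^2b\ln2$ nats.

We reduce to this setting by adding common randomness, as is done for scalar correlations in [8]. Assume $\Omega\ne0$, and let $\Theta=\Omega_{12}/\|\Omega\|$, so that $\|\Theta\|=1$. Take $U$ and $V$ of the dimension of the first block. Using shared randomness, draw independent vectors
$$(Z_1,Z_2)\sim\mathcal N(0,\Sigma-\kappa^{-1}I),\qquad V'\sim\mathcal N(0,I).$$
Without communicating, the parties form
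$$X_1=Z_1+\kappa^{-1/2}U,\qquad X_2=Z_2+\kappa^{-1/2}\big(\Theta^{\mathsf T}V+(I-\Theta^{\mathsf T}\Theta)^{1/2}V'\big).$$
The pair $(X_1,X_2)$ has covariance $\Sigma$ if $\rho=0$, and covariance $\Sigma+\Omega$ if $\rho=\kappa\|\Omega\|$.

Run the given protocol on $(X_1,X_2)$. For each fixed value of all the shared randomness, this is a $b$-bit protocol on $(U,V)$. By (16) and Pinsker's inequality, its two alarm probabilities differ by at most $\rho\sqrt{b\ln2/2}\le\rho\sqrt b$. Averaging over the shared randomness proves the lemma. $\blacksquare$
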